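\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tara}{\texttt{Tara}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Meet}{\mathsf{Meet}}
\newcommand{\Anchor}{\mathsf{Anchor}}
\newcommand{\Decide}{\mathsf{Decide}}

\begin{document}

\title{What Task Tags Are Worth: Optimal Regret Exponents for Online Merging of Mode-Connected Specialists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merging the $K$ experts of a Mixture of Experts (MoE) model once per time slot makes inference cheap. However, the merging weights must be learned online for a changing mix of $V$ tasks, and task tags are scarce. We determine how regret depends on the supply of tags under an idealized form of linear mode connectivity: the reward of each task is Lipschitz and quasi-concave in the merging weights, and is maximized by some single expert. The mixed reward can still have many local maxima.

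We propose a polynomial-time router, \Tara, that sees per-task rewards in at most $Q$ of $T$ slots. For any sequence of announced task mixes, its regret against the best merge of each slot is $\tilde O(K^{12/(V+1)}\,T\,Q^{-1/(V+1)})$. We also prove a lower bound of $\Omega(V^{-2}\,T\,(Q+1)^{-1/(V+1)})$, for $K\ge C(V+\ln T)$ and Lipschitz constant $O(K)$. It holds for a fixed, known task mix, even if every untagged slot reveals its overall reward without noise. In this regime the exponent is therefore optimal for every tag budget. In particular, two tasks without tags can force linear regret for $e^{\Omega(K)}$ slots, whereas polynomially many tagged slots suffice for any fixed accuracy.
\end{abstract}

\section{Introduction}
An MoE model can be served at the cost of a single expert by averaging the parameters of its experts \cite{muqeeth,he}. Han {\em et al.} \cite{han} turned the choice of the averaging weights into a bandit problem. In each time slot, a monitor announces the proportions of $V$ task types. The router then merges $K$ experts and earns the corresponding mixture of per-task rewards. Their aim is a router that scales to many experts and uses task proportions in place of task tags.

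Two obstacles remain. \textit{First}, it is unclear when such a router can scale. The bound displayed in \cite[Theorem~1]{han} has an additive term $T$ and depends on an unquantified effective dimension. General tree-based methods have a regret exponent that tends to $1$ as $K$ grows (Tab.~\ref{tab}, lines 1--2). Concavity avoids this (line 3), but accuracy saturates and has plateaus, so it is rarely concave. \textit{Second}, the router of \cite{han} is trained on the vector of per-task rewards. Computing that vector requires tags, at least after the slot ends. Without them, only the overall reward is visible.

\begin{table}[htb]
\centering
\caption{Regret bounds. Logarithms are omitted, as are dimension factors in lines 1--3. Line 5 requires $K\ge C(V+\ln T)$.}
\label{tab}
\footnotesize
\begin{tabular}{|l|c|l|}
\hline
\textbf{Rewards} & \textbf{Tags} & \textbf{Regret}\\ \hline
1. Lipschitz \cite{slivkins,akhavan} & 0 & $\le T^{1-1/(K+V)}$\\ \hline
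2. Lipschitz, fixed mix \cite{ksu,bubeck} & 0 & $\le T^{1-1/(K+1)}$\\ \hline
3. Concave \cite{akhavan} & 0 & $\le T^{1-1/(V+1)}$\\ \hline
4. Assumption 1 (ours) & $Q$ & $\le T(K^{12}/Q)^{1/(V+1)}$\\ \hline
5. Assumption 1 (ours) & $Q$ & $\ge TV^{-2}(Q+1)^{-1/(V+1)}$\\ \hline
\end{tabular}
\end{table}

The usual explanation for the success of merging is \textit{linear mode connectivity}: performance has no barrier between the models being averaged \cite{frankle,wortsman}. We formalize it by requiring that no task does worse inside a segment of merges than at both of its ends. We also require that each task has a specialist among the experts. This leads to our research question:

\textit{Does mode connectivity make online expert merging tractable, and how many task tags does it take?}

We answer both parts, up to factors polynomial in $K$, $V$ and logarithms. The main step is to build the partition tree on the space of \textit{task accuracies}, whose dimension does not depend on $K$. Our contributions, all under Assumption~\ref{ass}, are:
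\begin{itemize}
\item \textbf{A Scalable Router without Concavity.} \Tara\ (tree-structured accuracy-space router with anchors) runs in polynomial time. With $Q$ tagged slots, its regret is $\tilde O(T(K^{12}/Q)^{1/(V+1)})$ (Theorem~\ref{thm:up}).
\item \textbf{The Value of Tags.} The exponent of $Q$ is optimal when $K\ge C(V+\ln T)$ and the Lipschitz constant may be of order $K$ (Theorem~\ref{thm:low}). Noiseless feedback in all untagged slots does not improve it. With every slot tagged, the optimal exponent of $T$ is $V/(V+1)$ already for $K\ge CV$.
\item \textbf{When a Monitor Can Replace Tags.} If the realized task proportions fluctuate and are counted exactly, \Tara\ attains the exponent $V/(V+1)$ with no tagged slot (Corollary~\ref{cor}). By Theorem~\ref{thm:low}, exact knowledge of a steady mix is not enough.
\end{itemize}

\section{Related Work}
\textbf{\textit{Expert Merging and Mode Connectivity}.}
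The online model is due to Han {\em et al.} \cite{han}. Offline methods tune merging weights through surrogates such as quadratics \cite{slim}. Lotfi {\em et al.} \cite{lotfi} distinguish connectivity of the mixed loss from connectivity of each task. We assume only the latter, but between all pairs of merges. This is an idealization, and multimodal landscapes have been reported for small evaluation sets \cite{ackermann}.

\textbf{\textit{Bandits on Continuous Spaces}.}
Regret polynomial in the dimension is known for concave rewards \cite{agarwal,lattimore}. Akhavan {\em et al.} \cite{akhavan} add Lipschitz contexts. Their exponent in line 3 of Tab.~\ref{tab} comes from discretizing the context, whereas ours is unavoidable even for one fixed context. Work on unimodal bandits \cite{yu} and on quasi-convex optimization by comparisons \cite{gasnikov} treats a single such function. A sum of quasi-concave functions is in general not quasi-concave, so those methods do not apply. From \cite{agarwal} we take the idea of running an ellipsoid method while abandoning poor query points early.

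\textbf{\textit{Oracle Methods}.}
Gridding the objective space and solving one feasibility problem per grid point goes back to Papadimitriou and Yannakakis \cite{py}; see also \cite{mittal}. They assume a feasibility solver, and they do not pay for its queries in regret. Membership oracles can simulate separation oracles \cite{gls}, and our use of rays to a known feasible point follows Lee, Sidford and Vempala \cite{lsv}. These reductions need answers that are accurate in \textit{distance}. Noisy rewards are accurate only in \textit{value}, which is much weaker on a plateau.

\textbf{\textit{Vector versus Scalar Feedback}.}
Observing the components of a composite objective is known to help in practice \cite{astudillo}. For finitely many arms, Xue {\em et al.} \cite{xue} compare vector and single-coordinate feedback and find gains of up to the number of objectives. Closest in spirit to our lower bound is the hardness of sampling a mixture of two unequal Gaussians \cite{ge}, where one component's mode is hidden. In our instances the optimum of every task is known, and only the best compromise is hidden.

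\section{System Model}
\subsection{Preliminaries}
\textbf{\textit{Expert Merging}.}
Let $K\ge3$, $V\ge2$ and $T\ge2$. A \textit{merge} is a point of the simplex $\X=\{x\in\R^K_{\ge0}:\sum_kx_k=1\}$, whose vertices are the experts. As in the experiments of \cite{han}, all experts may be merged. The unknown map $f:\X\to[0,1]^V$ gives the per-task rewards. Vector inequalities are coordinatewise, $|\cdot|$ is the Euclidean norm, $e_v$ is a unit coordinate vector, and $\one$ is the all-ones vector. A vector $a\in\R^V$ is \textit{achievable} if $f(x)\ge a$ for some $x\in\X$.

\begin{Assumption}\label{ass}
For every task $v$ and all $x,x'\in\X$:

i) \textnormal{\textbf{(Lipschitz)}} $|f_v(x)-f_v(x')|\le \frac L2\|x-x'\|_1$ for a known $L\ge1$.

ii) \textnormal{\textbf{(No barrier)}} $f_v\ge\min\{f_v(x),f_v(x')\}$ on the segment $[x,x']$. That is, $f_v$ is quasi-concave.

iii) \textnormal{\textbf{(Specialist)}} Some vertex of $\X$ maximizes $f_v$. The router is not told which.
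\end{Assumption}

\subsection{Online Inference with a Tag Budget}
In slot $t$, a probability vector $\psi_t\in\R^V$ is announced. It may depend on the past in any way. The router picks $x_t\in\X$ and decides whether to \textit{tag} the slot. The reward vector is $r_t=f(x_t)+\xi_t$. Given everything chosen so far, each coordinate of $\xi_t$ is centered and $1$-sub-Gaussian.

A tagged slot reveals $r_t$, as in \cite{han}. An untagged slot reveals only $\psi_t^\top r_t$. At most $Q\le T$ slots may be tagged.

\subsection{Problem Formulation}
With $\mathrm{OPT}_t=\max_{x\in\X}\psi_t^\top f(x)$, the goal is to minimize the regret
\[
R={\textstyle\sum_{t=1}^T}\big(\mathrm{OPT}_t-\psi_t^\top f(x_t)\big).
\]

\textbf{\textit{Challenges}.}
i) The mixed reward can have many local maxima, and the good merges can fill an exponentially small part of $\X$.
ii) On a plateau, a small error in value moves a level set by a large distance.
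iii) A specialist is a safe starting point for one task, but exploring near it is costly for the others.

\section{Algorithm Design}
\subsection{Main Idea}
The merges that achieve a target $a$ form an intersection of $V$ convex sets. \Tara\ exploits this in three steps.\\
i) \textbf{Meeting.} Given one known point in each of $V$ convex sets, it finds an approximate common point or proves that the sets have none.\\
ii) \textbf{Anchors.} A dyadic tree on $[0,1)^V$ supplies these points. An anchor for task $v$ at depth $i$ nearly meets the target in task $v$ and misses it by about $2^{-i}$ at most in the others. Exploring from it costs $O(2^{-i})$ per slot.\\
iii) \textbf{Optimism.} Each slot works only on the best target for $\psi_t$ that has not been refuted. All work is stored and shared between slots.

\textbf{\textit{Parameters}.}
Fix a confidence level $\delta\in(0,1)$ and an accuracy $\varepsilon=2^{-J}$ with $J\ge1$. Put $n=K-1$, $\Delta_i=2^{-i}$, and
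\begin{align*}
\eta&=\varepsilon/(8J), & \kappa_i&=(5i+2)\eta,\\
\Lambda&=2\ln(KL/\eta), & \beta&=\sqrt{2\ln(2VT^2/\delta)},\\
\mu&=1/(800n^3\Lambda^2), & \lambda&=16n^2\Lambda,\\
h&=2\sqrt n\,\mu, & M&=\lceil2\Lambda/\mu\rceil+1,\\
\theta&=\eta/M, & N&=\lceil4\beta^2/\theta^2\rceil .
\end{align*}
Note that $\kappa_J\le\varepsilon$ and $J\le\log_2(1/\eta)\le\Lambda$.

\subsection{Meeting Several Constraints from Noisy Tests}
\textbf{\textit{Threshold Test}.}
$\Test(x,b)$ plays $x$ in tagged slots. Let $\hat f$ be the average reward vector after $k$ plays. The test returns NO as soon as $\hat f_u<b_u-\beta/\sqrt k$ for some $u$. It returns YES if it survives $N$ plays.

\textbf{\textit{The Procedure $\Meet$}.}
The input consists of merges $p_1,\dots,p_V$ and vectors $b^1,\dots,b^V$ with $f(p_v)\ge b^v$. The procedure maintains an ellipsoid in the affine hull of $\X$, starting from the circumscribed ball. Each iteration uses coordinates in which this ellipsoid is the unit ball of $\R^n$, and seeks a unit vector $\nu$ as follows.
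\begin{enumerate}
\item If $\X$ does not contain the ball of radius $\frac1{2n}$ about $0$, some facet gives $\X\subseteq\{z:\nu^\top z\le\frac1{2n}\}$. Go to step 4.
\item Run $\Test(0,b^v-3\eta\one)$ for each $v$. If all say YES, return the center. Otherwise fix a $v$ that said NO, and write $y[G]=(y+Gp_v)/(1+G)$.
\item Start a walk at $(y,G)=(0,\eta/L)$. After $k$ moves, consider the $2n$ neighbors
\begin{equation}\label{eq:nb}
y'=y\pm he_j,\quad G'=G\big(1+\mu+2\lambda y^\top(y'-y)\big).
\end{equation}
Test each point $y'[G']$ against $b^v+((k+1)\theta-2\eta)\one$, and move to the first neighbor that says NO. If all say YES, the walk stops. Then return NO if $y=0$, and otherwise set $\nu=y/|y|$.
\item Replace the ellipsoid by the smallest one containing $\{z:|z|\le1,\ \nu^\top z\le\frac1{2n}\}$.
\end{enumerate}
After $\lceil4K^2\Lambda\rceil$ iterations, $\Meet$ returns NO.

The tested level rises by $\theta$ at each move. When the walk stops, its last NO and the $2n$ YES answers therefore refer to one and the same convex level set. This is how plateaus are handled.

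\subsection{Design of \Tara}
\textbf{\textit{Initialization}.}
Each expert is played in $N$ tagged slots. Let $\hat m_v$ be the highest average reward seen for task $v$. For a target $a\in[0,1)^V$, $\Anchor_0(v,a)$ returns NO if $a_v>\hat m_v+\eta$. Otherwise it returns the expert that attained $\hat m_v$.

\textbf{\textit{Tree Recursion}.}
Let $1\le i\le J$. $\Decide_i(a)$ calls $p_v=\Anchor_{i-1}(v,a)$ for every $v$, and returns NO if any of these calls does. Otherwise it returns the result of $\Meet$ with
\begin{equation}\label{eq:b}
b^v=a-\kappa_{i-1}\one-\Delta_{i-1}(\one-e_v).
\end{equation}

$\Anchor_i(v,a)$ rounds each coordinate of $a$ down to a multiple of $\Delta_i$, which gives $c=\lfloor a\rfloor_i$. Write $c[s]$ for $c$ with coordinate $v$ replaced by $s$.
\begin{enumerate}
\item \textit{Scan.} Call $\Decide_i(c[s])$ for $s=1-\Delta_i,1-2\Delta_i,\dots,c_v$, and stop at the first call that returns a merge. If none does, return NO.
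\item \textit{Bisect.} Set $s^-=s$ and $s^+=s+\Delta_i$. While $s^+-s^->\eta$, call $\Decide_i$ at the midpoint. Move $s^-$ there if a merge is returned, and move $s^+$ there otherwise.
\item Return NO if $a_v\ge s^+$. Otherwise return the merge found for $c[s^-]$.
\end{enumerate}

\textbf{\textit{Decision Making}.}
Each call $\Decide_i(a)$ is executed only once, and its state is stored under the key $(i,a)$. A later call reads the stored answer or resumes the paused computation. Alg.~\ref{alg} gives the router. If it would ever exceed its tag budget, it plays arbitrarily from then on.

\begin{algorithm}[htb]
\caption{\Tara}\label{alg}
\begin{algorithmic}[1]
\State Play each expert in $N$ tagged slots.
\For{each remaining slot $t$}
\State Sort $\{0,\varepsilon,\dots,1-\varepsilon\}^V$ by decreasing $\psi_t^\top a$.
\State Call $\Anchor_J(1,a)$ in this order, until a merge is returned or some test needs a play.
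\If{a test needs a play}
\State Make that play, tag the slot, and pause the test.
\Else
\State Play the returned merge without tagging.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis}
All proofs are in the Appendix. A \textit{block} is the sequence of plays of one test, or of one expert during initialization. Let $\mathcal E$ be the event that $\|\hat f-f(x)\|_\infty\le\beta/\sqrt k$ after $k$ plays of any block, for every $k$. At most $T$ blocks start, and each slot is assigned to its block before its noise is drawn. Azuma's inequality and a union bound thus give $\Pr(\mathcal E)\ge1-\delta$. Lemmas~\ref{lem:meet}--\ref{lem:count} hold on $\mathcal E$ under Assumption~\ref{ass}.

\begin{Lemma}\label{lem:meet}
Let $b$ be the coordinatewise maximum of $b^1,\dots,b^V$. If $\Meet$ returns NO, then $b$ is not achievable. If it returns $x$, then $f(x)\ge b-4\eta\one$. It runs $O(VK^6\Lambda^4)$ tests. Each is at a point of $\X$, with threshold at least $b^v-3\eta\one$ for some $v$.
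\end{Lemma}

\begin{Lemma}\label{lem:anchor}
If $\Decide_i(a)$ or $\Anchor_i(v,a)$ returns NO, then $a$ is not achievable. If $\Anchor_i(v,a)$ returns $p$, then $f(p)\ge a-\kappa_i\one-\Delta_i(\one-e_v)$.
\end{Lemma}

\textbf{\textit{Explored Nodes Upper Bound}.}
Only targets near the boundary of the achievable set are ever explored.

\begin{Lemma}\label{lem:count}
Over the whole run, $\Decide_i$ starts $\Meet$ at most $6V\Lambda\,2^{i(V-1)}$ times.
\end{Lemma}

\textbf{\textit{Regret Upper Bound}.}
Let $\Gamma=C\beta^2V^2K^{12}\ln^{14}(KLT)$ for a large absolute constant $C$. Let $\varepsilon$ be the smallest power of two that is at least $(\Gamma/Q)^{1/(V+1)}$. If $\varepsilon\ge1$, the bound below is trivial and the router may play arbitrarily.

\begin{Theorem}\label{thm:up}
Suppose that Assumption~\ref{ass} holds and $1\le Q\le T$. For any adaptively chosen task mixes, \Tara\ tags at most $Q$ slots and, with probability at least $1-\delta$,
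\[
R\le8\,T\,(\Gamma/Q)^{1/(V+1)} .
\]
It uses $\mathrm{poly}(K,V,T,\ln L)$ arithmetic operations.
\end{Theorem}

\noindent\textbf{Remark.}
For $Q=T$, the regret is $\tilde O(K^{12/(V+1)}T^{V/(V+1)})$. The exponent is below that of Lipschitz tree search with a fixed mix whenever $K>V$.

Without Assumption~\ref{ass}(iii), the same bound holds against a benchmark that caps each task at the reward of its best single expert. Indeed, the capped rewards satisfy Assumption~\ref{ass} and never exceed the true ones. The value $\min\{\hat f_v,\hat m_v\}$ estimates them within $\beta/\sqrt k$.

\begin{Corollary}\label{cor}
Suppose that Assumption~\ref{ass} holds and no slot is tagged. Instead, slot $t$ reveals its realized task proportions $\phi_t$ and the scalar $\phi_t^\top f(x_t)+\xi_t$, where $\xi_t$ is centered and $1$-sub-Gaussian given also $\phi_t$. Suppose that $\mathbb E[\phi_t\phi_t^\top\mid\text{past},\psi_t,x_t]\succeq\sigma I$ for a known $\sigma>0$. Then \Tara, with a regression estimate as $\hat f$, has
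\[
R=\tilde O\big((K^{12}/\sigma^2)^{1/(V+1)}\,T^{V/(V+1)}\big)
\]
with probability at least $1-\delta$.
\end{Corollary}

For example, if each slot has $k$ independent requests drawn from $\psi_t$, and all $\psi_{t,v}\ge p$, one may take $\sigma=p/k$.

\section{Performance Limits}\label{sec:low}
\subsection{Regret Lower Bound}
\Tara\ discards all untagged feedback. The next theorem shows that, with enough experts, this costs nothing in the worst-case exponent.

\begin{Theorem}\label{thm:low}
There are absolute constants $C,c>0$ with the following property. Let $\psi_t=\one/V$ for all $t$, and let the noise be independent standard Gaussian. In each case below, every randomized router has an instance that satisfies Assumption~\ref{ass} with $L=CK$ and on which the stated bound holds.

a) If $K\ge C(V+\ln T)$ and $0\le Q\le T$, then
\[
\mathbb E R\ge c\,V^{-2}\,T\,(Q+1)^{-1/(V+1)} ,
\]
even if every untagged slot reveals $\psi_t^\top f(x_t)$ exactly.

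b) If $K\ge CV$, then $\mathbb ER\ge c\,V^{-2}\,T^{V/(V+1)}$, even if every slot is tagged.
\end{Theorem}

\noindent\textbf{Remark.}
For fixed $V$, $K=\lceil C(V+\ln T)\rceil$ and $L=CK$, Theorems~\ref{thm:up} and~\ref{thm:low} show that the minimax regret is $\tilde\Theta(TQ^{-1/(V+1)})$ for all $1\le Q\le T$. For $V=2$ and $Q=0$, it is linear up to $T=e^{\Omega(K)}$. Part b) rules out $\sqrt T$ regret.

\subsection{The Hard Instances}
We build $q^{V-1}$ tied optima, called \textit{sites}, one for each cell of a grid of task accuracies. At one secret site, tasks $1$ and $V$ are tilted in opposite ways along a secret direction $\omega$. The tilts cancel in the overall reward, except on a small cap, where a better merge lies. So tags are needed to detect the tilt, and they must be spent at the right site. The notation below is independent of Sec.~IV.

\textbf{\textit{Sites}.}
Assouad's theorem \cite{assouad} says that the square root of any doubling metric has a bi-Lipschitz embedding into a finite-dimensional Euclidean space. Applied to the line, it gives absolute constants $k_0,c_0$ and a map $\pi:\R\to\R^{k_0}$ with $\pi(0)=0$ and
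\begin{equation}\label{eq:snow}
c_0|s-s'|\le|\pi(s)-\pi(s')|^2\le|s-s'|/12 .
\end{equation}
Fix the absolute constants
\[
W=\frac{16}{c_0}\ge192,\quad \gamma=\frac{c_0}{1000},\quad \rho=\frac{\gamma}{1000},\quad \tau=\frac{\gamma\rho}8 .
\]
Let $m=V-1$, take integers $q\ge4$ and $d\ge1$, and put $Z=V(q+1)W$. A site is a vector $s\in\{0,W,\dots,(q-1)W\}^m$.

We work with variables $w\in\R^m$, $y=(y_1,\dots,y_m)\in(\R^{k_0})^m$ and $\zeta\in\R^d$. Define the affine functions $D_{s,u}=|y_u-\pi(s_u)|^2-|y_u|^2$ and
\begin{align*}
\alpha_{s,1}&=w_1-s_1-D_{s,1}+\tfrac12{\textstyle\sum_{u=2}^m}D_{s,u},\\
\alpha_{s,u}&=w_u-s_u-D_{s,u}\qquad(2\le u\le m).
\end{align*}
Put $y^s=(\pi(s_u))_{u\le m}$. The local coordinates at $s$ are $p_s=(\alpha_s,\,y-y^s,\,\zeta)$. The sets $U_s=\{|p_s|\le1\}$ are disjoint, because $|y^s-y^{s'}|\ge4$ for $s\ne s'$.

\textbf{\textit{Tilt}.}
An instance is indexed by a site $s^*$ and a vector $\omega\in\{\pm d^{-1/2}\}^d$. Let $\iota_s=1$ for $s=s^*$ and $\iota_s=0$ otherwise. In the \textit{null instance}, all $\iota_s$ are $0$. Define
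\[
\chi(p)=(\omega^\top\zeta)(1-|p|^2)_+^2,\quad
P(p)=\begin{cases}6|p|^2,&|p|\le1,\\12|p|-6,&|p|>1.\end{cases}
\]
For task $1$, put
\begin{align*}
A_{s,1}&=\alpha_{s,1}+\gamma\big(\iota_s\chi(p_s)-P(p_s)\big),\\
g_1(z)&=z+\gamma(z-\tau)_+ .
\end{align*}
For $2\le u\le m$, put $A_{s,u}=\alpha_{s,u}$ and $g_u(z)=z$.

\textbf{\textit{Rewards}.}
For $u\le m$, let
\[
G_{s,u}=s_u+\max\{g_u(A_{s,u}),\ 8A_{s,u}-4W,\ -W/2\},
\]
where the last entry is omitted if $s_u=0$. With the abbreviations $\alpha=\alpha_{s,1}$ and $A=A_{s,1}$, let
\begin{align*}
B_s={}&-{\textstyle\sum_{u\le m}}(s_u+A_{s,u})-4\gamma P(p_s)\\
&+\gamma\min\{-|\alpha|,\ \tau-A-\alpha,\ \tau-A+\alpha+2\tau\iota_s\}.
\end{align*}
For $u\le m$, let $F_u$ be $\min_sG_{s,u}$ clipped to $[-Z,(q-\frac12)W]$. Let $F_V$ be $\min_sB_s$ clipped to $[-Z,VW]$.

\textbf{\textit{Experts}.}
Assume $K\ge2(m+mk_0+d)$. Place two experts on each coordinate axis: at $\pm KZ$ for $w$, at $\pm K\sqrt Z$ for $y$, and at $\pm K$ for $\zeta$. Place any remaining experts at the origin. A merge $x$ maps linearly to a point $(w,y,\zeta)$, and we set $f_v(x)=\frac12+F_v/(2Z)\in[0,1]$.

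\begin{Lemma}\label{lem:hard}
All these instances satisfy Assumption~\ref{ass} with $L=O(K)$. The null instance has $\sum_vF_v\le0$ everywhere. The instance $(s^*,\omega)$ has the following properties.

i) It equals the null instance outside $U_{s^*}$. Inside, only $F_1$ and $F_V$ change, each by at most $1$.

ii) Its sum $\sum_vF_v$ equals the null sum outside the cap $\mathcal H=U_{s^*}\cap\{\omega^\top\zeta>\rho/8\}$.

iii) Some merge has $\sum_vF_v\ge\gamma\tau/2$.
\end{Lemma}

\section{Conclusion}
For mode-connected specialists, online merging is tractable in the number of experts, provided that rewards can be attributed to tasks. When $K\ge C(V+\ln T)$, about $\varepsilon^{-(V+1)}$ tagged slots are necessary and sufficient for average regret $\varepsilon$, up to factors polynomial in $K$, $V$ and logarithms. A monitor can replace tags if it counts fluctuating traffic exactly.

These are worst-case results with large constants, and we report no experiments. The best power of $K$ remains open. So do the optimal exponent for $K<CV$ and the case of a limit on the number of merged experts.

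\section*{Appendix}
\setcounter{subsection}{0}
On $\mathcal E$, a NO from $\Test(x,b)$ implies $f(x)\not\ge b$. Surviving $k$ plays implies
\begin{equation}\label{eq:surv}
f(x)\ge b-(2\beta/\sqrt k)\one .
\end{equation}
In particular, YES implies $f(x)\ge b-\theta\one$.

\subsection{Proof of Lemma 1}
If the center is returned, then $f\ge b^v-(3\eta+\theta)\one$ there for every $v$, so $f\ge b-4\eta\one$. Let $\mathcal S=\{x\in\X:f(x)\ge b-\eta\one\}$. We show that the ellipsoid always contains $\mathcal S$. Cuts from step 1 preserve this.

For step 3, put $g(x)=\min_u(f_u(x)-b^v_u)$ and $\ell_k=k\theta-2\eta$. The function $g$ satisfies parts i) and ii) of Assumption~\ref{ass}, and $g(p_v)\ge0$.

\textit{The walk is short.} We claim that after $k$ moves,
\begin{equation}\label{eq:inv}
g(y[G])<\ell_k,\qquad \frac{k\mu}2+\lambda|y|^2\le\ln\frac{GL}\eta\le\Lambda .
\end{equation}
At the start, $g(0)<-3\eta$ and $g(0[G])\le g(0)+LG<-2\eta$, so (\ref{eq:inv}) holds.

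Assume (\ref{eq:inv}). Then $k\le M-1$ and $|y|\le\frac1{4n}$. Since $h\le\frac1{4n}$, all neighbors $y'$ lie in $\X$ by step 1. The number $\xi=2\lambda y^\top(y'-y)$ satisfies $|\xi|\le16n^{3/2}\Lambda\mu$. Hence $|\mu+\xi|\le\frac12$, $G'>0$, and $y'[G']\in\X$.

Suppose the walk moves to $(y',G')$. The NO gives $g(y'[G'])<\ell_{k+1}\le-\eta$. On the other hand, $g(y'[G'])\ge g(p_v)-L/(1+G')$. So $G'<L/\eta$, and $\ln(G'L/\eta)\le\Lambda$. The move increases $\ln G-\lambda|y|^2$ by
\begin{align*}
\ln(1+\mu+\xi)-\xi-\lambda h^2&\ge\mu-(\mu+\xi)^2-\lambda h^2\\
&\ge\mu-(289+64)n^3\Lambda^2\mu^2\ge\mu/2 .
\end{align*}
This proves (\ref{eq:inv}). In particular, the walk stops after at most $M-1$ moves.

\textit{The cut is valid.} Suppose the walk stops at $(y,G)$ after $k$ moves. The set $\mathcal C=\{x\in\X:g(x)\ge\ell_k\}$ is convex and contains both $p_v$ and $\mathcal S$. Let
\[
\Omega=\{(z,H)\in\X\times[0,\infty):z[H]\in\mathcal C\}.
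\]
This set is convex: if $(z,H)=\sum_i\varpi_i(z_i,H_i)$ is a convex combination, then $z[H]$ is the average of the $z_i[H_i]$ with weights $\varpi_i(1+H_i)/(1+H)$. It is closed under increasing $H$, because $p_v\in\mathcal C$. All $2n$ neighbors said YES at level $\ell_k+\theta$, so they lie in $\Omega$. By (\ref{eq:inv}), $(y,G)\notin\Omega$.

Suppose that some $z\in\mathcal S$ has $y^\top z\ge|y|^2$. By induction, $|z|\le1$. Put $\bar y=y+\mu(y-z)$. Then $\|\bar y-y\|_1\le2\sqrt n\mu=h$, so $\bar y$ is a convex combination of the points $y'$. Since $G'$ in (\ref{eq:nb}) is affine in $y'$, we get $(\bar y,\bar G)\in\Omega$ with
\[
\bar G=G\big(1+\mu+2\lambda\mu\,y^\top(y-z)\big)\le(1+\mu)G .
\]
Also $(z,0)\in\Omega$. Averaging the two points with weights $\frac1{1+\mu}$ and $\frac\mu{1+\mu}$ gives $(y,\bar G/(1+\mu))\in\Omega$. Hence $(y,G)\in\Omega$, a contradiction.

Thus $\mathcal S\subseteq\{z:y^\top z<|y|^2\}$. If $y=0$, then $\mathcal S$ is empty and NO is correct. Otherwise $\nu^\top z<|y|\le\frac1{2n}$ on $\mathcal S$, as required.

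\textit{Termination.} The shallow-cut ellipsoid \cite[Sec.~3.3]{gls} of step 4 has semi-axis $1-\frac1{2(n+1)}$ along $\nu$. Its other $n-1$ semi-axes equal $(1+\frac{3/4}{n^2-1})^{1/2}$. So each iteration multiplies the volume by at most
\[
\exp\Big(-\frac1{2K}+\frac3{8K}\Big)=e^{-1/(8K)}.
\]
After all iterations, the factor is at most $(\eta/(KL))^K$.

If $f(x^*)\ge b$, then $\mathcal S$ contains $(1-\frac\eta L)x^*+\frac\eta L\X$. The inradius of $\X$ is $1/n$ times its circumradius. So $\mathcal S$ would have at least $(\eta/(nL))^n$ times the initial volume, which is more than remains. Hence the final NO is correct.

There are at most $\lceil4K^2\Lambda\rceil(V+2nM)=O(VK^6\Lambda^4)$ tests, and their thresholds are as stated. \qed

\subsection{Proof of Lemma 2}
We use induction on $i$. The initial estimates are accurate to $\beta/\sqrt N\le\eta$. By Assumption~\ref{ass}(iii), $\max f_v\le\hat m_v+\eta$, so a NO from $\Anchor_0$ is correct. A returned expert has $f_v\ge a_v-2\eta$, and $f_u\ge0\ge a_u-\Delta_0$ for $u\ne v$.

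Let $i\ge1$. By induction, the inputs (\ref{eq:b}) satisfy $f(p_v)\ge b^v$. Their coordinatewise maximum is $a-\kappa_{i-1}\one\le a$. By Lemma~\ref{lem:meet} and induction, a NO from $\Decide_i(a)$ is correct, and a returned merge has $f\ge a-(\kappa_{i-1}+4\eta)\one$.

If the scan of $\Anchor_i(v,a)$ fails, then $c\le a$ is not achievable. During bisection, either $s^+=1$ or $c[s^+]$ has received NO. If $a_v\ge s^+$, then $s^+<1$, so $c[s^+]\le a$ is not achievable. Otherwise $s^-\ge a_v-\eta$ and $c\ge a-\Delta_i\one$. The returned merge then satisfies the claim, since $\kappa_i=\kappa_{i-1}+5\eta$. \qed

\subsection{Proof of Lemma 3}
Fix $v$ and the coordinates of $c$ other than $v$. Because answers are stored, every successful scan of this column stops at the same $s$ and continues with the same bisection. Bisections therefore contribute at most $V\Lambda2^{i(V-1)}$ targets in all.

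Now let $a$ be a scanned target for which $\Meet$ starts. An anchor was returned, and $\kappa_{i-1}+\Delta_{i-1}\le3\Delta_i$. So $a-3\Delta_i\one$ is achievable. For the scanned coordinate $v$, either $a_v=1-\Delta_i$ or $a+\Delta_ie_v$ received NO. In both cases, $a+2\Delta_i\one$ is not achievable.

If two such targets differ by $k\Delta_i\one$ with $k\ge0$, it follows that $k-3<2$. So each line in direction $\one$ carries at most five of them. The grid is covered by $V2^{i(V-1)}$ such lines. The total is at most $(5+\Lambda)V2^{i(V-1)}$. \qed

\subsection{Proof of Theorem 1}
Assume $\varepsilon<1$ and work on $\mathcal E$. Since $\varepsilon\ge1/T$, we have $\Lambda=O(\ln(KLT))$. Also $N=O(\beta^2K^6\Lambda^8\varepsilon^{-2})$. Let $D=O(VK^6\Lambda^4)$ bound the number of tests in Lemma~\ref{lem:meet}.

\textit{Tags.} By Lemma~\ref{lem:count}, the number of tags requested is at most
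\[
KN+\sum_{i=1}^J6V\Lambda\,2^{i(V-1)}DN\le\Gamma\varepsilon^{-(V+1)}\le Q .
\]

\textit{Untagged slots.} Some achievable grid point $a$ has $\psi_t^\top a\ge\mathrm{OPT}_t-\varepsilon$. By Lemma~\ref{lem:anchor}, it never receives NO. So every top-level target $a^0$ tried in slot $t$ satisfies
\begin{equation}\label{eq:opt}
\psi_t^\top a^0\ge\mathrm{OPT}_t-\varepsilon .
\end{equation}
A returned merge has $f\ge a^0-2\varepsilon\one$. Its regret is thus at most $3\varepsilon$.

\textit{Tagged slots.} Suppose slot $t$ advances a test inside $\Decide_i(a)$. This call was reached from a target $a^0$ of the \textit{current} slot, whichever slot first started it. Every $\Anchor_j(v,a')$ calls only targets that are at least $\lfloor a'\rfloor_j$. The grids are nested, so $a\ge\lfloor a^0\rfloor_i\ge a^0-\Delta_i\one$.

By (\ref{eq:b}) and Lemma~\ref{lem:meet}, the threshold $b$ of the test is at least $a-3\Delta_i\one$. With (\ref{eq:opt}), this gives $\psi_t^\top b\ge\mathrm{OPT}_t-5\Delta_i$. By (\ref{eq:surv}), play number $k+1$ of the test has regret at most $5\Delta_i+2\beta/\sqrt k$. The whole test therefore costs at most
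\[
1+5\Delta_iN+4\beta\sqrt N\le8\Delta_iN .
\]
Since $V\ge2$, all tagged slots together cost at most
\[
KN+\sum_{i=1}^J48V\Lambda\,2^{i(V-2)}DN\le\Gamma\varepsilon^{-V}\le\varepsilon Q .
\]
Hence $R\le4\varepsilon T\le8T(\Gamma/Q)^{1/(V+1)}$.

\textit{Running time.} The grid has $\varepsilon^{-V}\le T$ points, and there are $O(V\Lambda T)$ possible scan and bisection calls to $\Decide$. Each makes $V$ calls to $\Anchor$, with $O(T+\Lambda)$ lookups apiece, and at most one call to $\Meet$. Each slot sorts the grid and traverses part of this structure. \qed

\subsection{Proof of Corollary 1}
The analysis uses the feedback only through $\mathcal E$. Consider $k$ plays of $x$ in one block, with scalar observations $z_t$. Put $S=\frac1k\sum\phi_t\phi_t^\top$, and let $\bar S\succeq\sigma I$ be the average of the corresponding conditional expectations. Let $\hat f\in[0,1]^V$ minimize $\|S\hat f-\frac1k\sum\phi_tz_t\|_\infty$.

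Put $r=\sqrt{2\ln(4V^2T^2/\delta)/k}$. By Azuma's inequality, with probability at least $1-\delta$, all entries of $S-\bar S$ and of $\frac1k\sum\phi_t\xi_t$ lie in $[-r,r]$, for all blocks and all $k$. Then $\|S(\hat f-f(x))\|_\infty\le2r$, and so $\|\bar S(\hat f-f(x))\|_\infty\le(V+2)r$. It follows that $\|\hat f-f(x)\|_\infty\le2V^{3/2}r/\sigma$. Thus $\mathcal E$ holds with $\beta=\tilde O(V^{3/2}/\sigma)$, and Theorem~\ref{thm:up} applies with $Q=T$. \qed

\subsection{Proof of Theorem 2}
Take $q=\lceil4(Q+1)^{1/(V+1)}\rceil$, and draw $(s^*,\omega)$ uniformly. By Lemma~\ref{lem:hard}, each play outside $\mathcal H$ has regret at least
\[
\frac{\gamma\tau}{4ZV}=\Omega\big(V^{-2}(Q+1)^{-1/(V+1)}\big).
\]
It suffices to show that, in expectation, at least half of the plays are outside $\mathcal H$.

\textit{Part a).} Take $d=\lceil128\rho^{-2}\ln(4T)\rceil$, which the bound on $K$ permits. Let $\mathbb P_0$ be the law of the history under the null instance. Let $\mathbb P'_{s^*,\omega}$ be its law when tagged feedback comes from $(s^*,\omega)$ and untagged feedback from the null instance. By Lemma~\ref{lem:hard}(ii), this process agrees with the true one up to and including the choice of the first play in $\mathcal H$. So both hit $\mathcal H$ with the same probability.

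Let $N_s$ count the tagged plays in $U_s$. By Lemma~\ref{lem:hard}(i) and the chain rule,
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P'_{s^*,\omega})\le\mathbb E_0N_{s^*}/Z^2 .
\]
Since $\sum_sN_s\le Q$ and $Z\ge q$, the average divergence is at most $Q/q^{V+1}\le1/64$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

Under $\mathbb P_0$, the plays are independent of $\omega$, and $|\zeta|\le1$ on $U_{s^*}$. By Hoeffding's inequality, they hit $\mathcal H$ with probability at most $Te^{-d\rho^2/128}\le1/4$. So the true process avoids $\mathcal H$ altogether with probability at least $1/2$.

\textit{Part b).} Take $Q=T$ and $d=1$. Now $\mathbb P'_{s^*,\omega}$ is the true law, and the same total variation bound holds. Under $\mathbb P_0$, the expected fraction of plays in $U_{s^*}\supseteq\mathcal H$ is at most $q^{-m}\le1/4$. Under the true law it is therefore at most $1/2$. \qed

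\subsection{Proof of Lemma 4}
\textit{Step 1: quasi-concavity.}
On the unit ball, $(1-|p|^2)^2$ has gradient norm at most $2$ and Hessian norm at most $8$. So the Hessian of $\chi$ has norm at most $12$. The functions $P\pm\chi$ are $C^1$, have positive semidefinite Hessian inside the ball, and equal $P$ outside it. They are therefore convex.

Hence each $A_{s,u}$ is concave. Each $G_{s,u}$ is a nondecreasing function of $A_{s,u}$, so it is quasi-concave. For $c\in\{1,1+\gamma\}$, the function
\[
-cA-4\gamma P=-c\alpha-c\gamma(\iota_s\chi+P)-(4-2c)\gamma P
\]
is concave. So $B_s$ is a minimum of three concave functions. Minima and clipping preserve quasi-concavity.

\textit{Step 2: identities and bounds.}
If $\iota_s=0$, $\alpha\ge0$ or $A\le\tau$, the minimum in $B_s$ equals $-|\alpha|-(A-\tau)_+$. In general it exceeds this value by some $Y_s\in[0,2\tau]$. Thus
\begin{align}
B_s={}&-{\textstyle\sum_u}\big(s_u+g_u(A_{s,u})\big)\nonumber\\
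&-4\gamma P(p_s)-\gamma|\alpha_{s,1}|+\gamma Y_s .\label{eq:B}
\end{align}
If $Y_s>0$, then $s=s^*$ and $A-\alpha>\tau$. This forces $\chi(p_s)>\rho/8$, so the point lies in $\mathcal H$.

The affine part of $B_s$ is
\begin{align*}
\bar B_s&=-{\textstyle\sum_u}(s_u+\alpha_{s,u})\\
&=-{\textstyle\sum_u}w_u+D_{s,1}+\tfrac12{\textstyle\sum_{u\ge2}}D_{s,u}.
\end{align*}
From $|\chi|\le1$ and $P(p)\le12|p|$ we obtain
\begin{equation}\label{eq:err}
|A_{s,1}-\alpha_{s,1}|,\ \ |B_s-\bar B_s|\ \le\ 64\gamma(1+|p_s|).
\end{equation}

\textit{Step 3: each site controls its own neighborhood.}
We claim that on $U_{s'}$, in every instance,
\begin{equation}\label{eq:act}
F_u=s'_u+g_u(A_{s',u})\ \ (u\le m),\qquad F_V=B_{s'} .
\end{equation}
Fix a point of $U_{s'}$ and a site $s\ne s'$. Put $j_u=|s_u-s'_u|$, $j=\sum_uj_u\ge W$, and $E_u=D_{s,u}-D_{s',u}$.

Let $r_u=|\pi(s_u)-\pi(s'_u)|$, which is either $0$ or at least $4$. Since $|y_u-\pi(s'_u)|\le1$, we have $|E_u-r_u^2|\le2r_u\le r_u^2/2$. By (\ref{eq:snow}),
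\[
c_0j_u/2\le E_u\le j_u/8 .
\]
It follows that $|p_s|\le1+\frac{19}{16}j+\sqrt{j/12}\le2j$. So the bounds (\ref{eq:err}) at $s$ and at $s'$ add up to at most $130\gamma j=0.13c_0j$. Since $\bar B_s-\bar B_{s'}\ge\frac12\sum_uE_u\ge c_0j/4$, we get $B_s\ge B_{s'}$.

Next, $|A_{s',u}|\le2$. Hence $G_{s',u}=s'_u+g_u(A_{s',u})$, and this is within $3$ of $s'_u$. If $s_u>s'_u$, then $G_{s,u}\ge s_u-W/2\ge s'_u+W/2$. If $s_u\le s'_u$, then
\[
A_{s,u}-A_{s',u}\ge\tfrac45j_u .
\]
Indeed, for $u\ge2$ the difference is $j_u-E_u$. For $u=1$ it is at least $\frac78j_1+\frac{c_0}4(j-j_1)-0.13c_0j$, and $c_0\le\frac1{12}$.

When $j_u=0$, monotonicity now gives $G_{s,u}\ge G_{s',u}$. When $j_u\ge W$,
\[
G_{s,u}\ge s'_u-j_u+8(\tfrac45j_u-2)-4W\ge s'_u+W .
\]
So all minima are attained at $s'$. Finally, $|B_{s'}+\sum_us'_u|\le V$, so no clipping occurs. This proves (\ref{eq:act}).

\textit{Step 4: properties i) and ii).}
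Outside $U_{s^*}$, both $\chi(p_{s^*})$ and $Y_{s^*}$ vanish, so all the functions $G_{s,u}$ and $B_s$ take their null values. Inside, (\ref{eq:B}) and (\ref{eq:act}) show that only $F_1$ and $F_V$ change, each by at most $(1+\gamma)\gamma+2\gamma\tau\le1$. They also give
\begin{equation}\label{eq:sum}
{\textstyle\sum_v}F_v=-4\gamma P(p_{s^*})-\gamma|\alpha_{s^*,1}|+\gamma Y_{s^*} .
\end{equation}
Only the last term differs from the null instance, and it vanishes outside $\mathcal H$.

\textit{Step 5: the null sum is nonpositive.}
If some $F_v$ equals $-Z$, the sum is at most $-Z+mqW+VW\le0$. Otherwise $F_u\le G_{s,u}$ and $F_V\le B_s$ for every site $s$.

Choose $s$ as follows. If $F_u\le W/2$, take $s_u=0$. Otherwise take the level $s_u$ with $F_u-s_u\in(-W/2,W/2]$. Put $z_u=F_u-s_u\le W/2$.

The entry $-W/2$ in $G_{s,u}$ is either omitted or less than $z_u$. So $g_u(A_{s,u})\ge z_u$ or $8A_{s,u}-4W\ge z_u$. In the second case, $A_{s,u}\ge(z_u+4W)/8\ge z_u$, so again $g_u(A_{s,u})\ge z_u$. By (\ref{eq:B}), $F_V\le B_s\le-\sum_{u\le m}F_u$.

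\textit{Step 6: property iii).}
Take the point with $\alpha_{s^*}=(-\tau,0,\dots,0)$, $y=y^{s^*}$ and $\zeta=\rho\omega$. Its coordinates in $w$, $y$ and $\zeta$ are bounded by $Z$, $\sqrt Z$ and $1$, respectively. There are at most $K$ coordinates, so the point lies in the convex hull of the experts.

At this point $|p_{s^*}|^2\le2\rho^2$. So $P\le12\rho^2$ and $\chi-P\ge\rho/2$. Hence $A\ge-\tau+\gamma\rho/2=3\tau$. The minimum in $B_{s^*}$ is then $2\tau-A$, while $-|\alpha|-(A-\tau)_+=-A$. Thus $Y_{s^*}=2\tau$. Since $\tau=125\rho^2$, (\ref{eq:sum}) gives
\[
{\textstyle\sum_v}F_v\ge\gamma\tau-48\gamma\rho^2\ge\gamma\tau/2 .
\]

\textit{Step 7: specialists and the Lipschitz constant.}
At the experts on the $w$ axes, $0\le D_{s,u}\le qW/12$ and $|p_s|\le2KZ$. So the bound (\ref{eq:err}) is at most $KZ/50$. At the expert with $w_u=KZ$, every $\alpha_{s,u}$ is at least $(K-1)Z$, so every $A_{s,u}$ is at least $Z$. At the expert with $w_1=-KZ$, every $\bar B_s$ is at least $KZ$, so every $B_s$ is at least $Z$. Each task thus reaches its upper clipping level at a vertex of $\X$.

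At every expert, $\|\alpha_s\|_1+|y-y^s|+|\zeta|=O(KZ)$. The map $x\mapsto p_s$ is affine, and $G_{s,u}$ and $B_s$ are $O(1)$-Lipschitz functions of $p_s$ in this norm. So each $F_v$ is $O(KZ)$-Lipschitz in $\|x\|_1$, which gives $L=O(K)$. \qed

\end{document}
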